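# On the Price of Oversampling in Distributed Averaging for Stochastic k-PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed averaging for stochastic $k$-PCA, each of $m$ machines draws $n$ samples and sends a rank-$t$ truncation of its empirical covariance matrix. A server averages the truncations and outputs the top $k$ eigenvectors. For $t=k$, the bias is known to be $O(1/n)$. Taking $t>k$ is common, and has been claimed to preserve this guarantee. We show that it does not.

Consider sub-Gaussian data with $\lambda_1\le2$, $\lambda_k=1$, gap at least $\Delta\le 1/2$ at $k$, and trace at most $r$, and let $n\gtrsim r/\Delta^2$. For $k<t\le r/8$ and every $m\ge2$, we prove that the worst-case subspace error is $\Theta(\min\{1,\sqrt{r/(n\Delta^3)}\})$. A single machine achieves $O(\sqrt{r/(n\Delta^2)})$. Thus one extra vector can make any number of machines less accurate than one machine, by an unbounded factor. We also find how the error decays for larger $t$, and exhibit a loss for Gaussian data. Finally, in every dimension $d\ge3$ we construct a fixed distribution on which the top eigenvector has error $\Omega(1/\sqrt n)$ for all $m$ and all $1<t<d$.

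## 1 Introduction

Principal component analysis looks for the leading eigenspace of the second moment matrix of a distribution. When the samples are spread over many machines, a natural method is to compress each local dataset with a truncated SVD and run PCA on the union of the results. This method goes back to Qu et al. [10]. For arbitrarily partitioned data, keeping $O(k/\epsilon)$ vectors per machine gives a $(1+\epsilon)$-approximation to the rank-$k$ reconstruction error [6, 2]. That guarantee improves as more vectors are kept.

For i.i.d. data, one wants the subspace itself, with an accuracy that grows with the number of machines. Garber et al. [7] and Fan et al. [5] obtained this by averaging sign-corrected eigenvectors and projection matrices, respectively. Bhaskara and Wijewardena [3] obtained it for the average of rank-$k$ truncations. All three analyses rest on the same cancellation: a local estimate has error of order $1/\sqrt n$, but bias of order only $1/n$.

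This paper asks what happens when the machines keep $t>k$ vectors, which we call *oversampling*. It is proposed in [3] for the case where the location of the gap is only roughly known, and it is built into the method of Jou et al. [8].

### 1.1 Problem setup and motivation

We write $\|\cdot\|$ for the Euclidean and spectral norms. The letters $c,C$ and the symbols $\lesssim,\asymp,O(\cdot)$ refer to positive absolute constants.

**Formal setting.** Each machine receives $n$ i.i.d. samples from a distribution $\mathcal D$. The matrix $A=\mathbb E xx^T$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We call $\mathcal D$ sub-Gaussian if $\|v^Tx\|_{\psi_2}\le K(v^TAv)^{1/2}$ for all $v$, where $K$ is a fixed, sufficiently large absolute constant. For $t>k$ and $0<\Delta\le g<1$, let $\mathcal P$ be the class of sub-Gaussian distributions, in any dimension, with

$$\lambda_1\le2,\qquad\lambda_k=1,\qquad\lambda_{k+1}\le1-\Delta,\qquad\lambda_{t+1}\le\mu:=1-g,\qquad \mathrm{Tr}(A)\le r.$$

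Thus $\Delta$ is the usual gap, and $g$ is the distance from $\lambda_k$ to the discarded eigenvalues. Throughout, $\sigma=\sqrt{r/n}$.

**Motivation.** Suppose $n\gtrsim r/\Delta^2$. A single machine finds the top-$k$ subspace with error $O(\sigma/\Delta)$. By Theorem 1 of [3], averaging with $t=k$ has error

$$O\Big(\sqrt k\Big(\frac{\sigma^2}{\Delta^2}+\frac{\sigma}{\Delta\sqrt m}\Big)\Big).\tag{1}$$

Theorem 9 of [3] extends the eigenvalue guarantees to every $t\ge k$. The discussion after it asserts similar bounds for eigenvectors, and reports that $t>k$ does better in practice. One would therefore hope to improve on (1) by oversampling.

### 1.2 Our contributions

We show that oversampling can destroy the cancellation behind (1), and we determine the resulting loss. If $r\ge4(k+t\mu)$ and $n\ge Cr/\mu$, then the worst-case error over $\mathcal P$ for large $m$ is, up to constants,

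$$\min\Big\{1,\ \frac{\mu\sigma}{g^{3/2}}+\frac{\mu\sigma^2}{\Delta g^2}\Big\}$$

(Theorems 1 and 2). The second term has the expected order $1/n$. The first has order $1/\sqrt n$, and it is present for every $m\ge2$.

For example, take $k=1$, $r\ge16$, small $\Delta$, and $n\asymp r/\Delta^3$. Each machine alone has error $O(\sqrt\Delta)$, and averaging one vector per machine gives $O(\Delta+\sqrt{\Delta/m})$. Averaging two vectors per machine can give error $\Omega(1)$.

Two further examples show the reach of the effect. For Gaussian data, oversampling can inflate the error by a factor $\Delta^{-1/2}$ (Theorem 4). For a spiked covariance with flat noise, one distribution that does not depend on $n$ defeats every $t$ from $2$ to $d-1$ (Theorem 5). The latter disproves the eigenvector assertion of [3]. The eigenvalue theorem of [3] remains true, as we explain in Section 5.

The closest earlier lower bounds concern $t=k$. Garber et al. [7] show that averaging eigenvectors with random signs is no better than using one machine, and that a bias of order $1/n$ remains after the signs are corrected. Fan et al. [5, Theorem 5] show that projection averaging can fail when the local sample size is too small. In our examples there is no sign ambiguity, and failure occurs even when every local estimate is accurate.

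*Remark.* Our lower bounds concern the averaging rule. A server that has identified $k$ can discard the extra vectors and recover (1), as [3] also suggests. Our results show that this step cannot simply be omitted.

## 2 Subspace estimation via oversampled averaging

Let $\widehat A=A+E$ be the empirical covariance matrix of a machine. Let $\widehat A_t$ be its best rank-$t$ approximation, and call $T=\widehat A-\widehat A_t\succeq0$ its *tail*. A bar denotes an average over the machines, and $\bar A=A+\bar E$.

---

**Algorithm 1** Oversampled averaging (parameters $k,t$) [10, 3]

**Local:** Send the top $t$ eigenpairs of $\widehat A$.

**Server:** Form the average $\widetilde A_t=\bar A-\bar T$ of the matrices $\widehat A_t$. Output the projector $\widetilde\Pi$ onto its top $k$ eigenvectors.

---

The error is $\mathrm{err}_t=\|\widetilde\Pi-\Pi\|$, where $\Pi$ projects onto the top $k$ eigenvectors of $A$.

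### 2.1 Bounds for eigenvector estimation

We begin with the general lower bound and its converse.

**Theorem 1.** *Suppose $r\ge4(k+t\mu)$ and $n\ge Cr/\mu$.*

*(a) There is a $\mathcal D\in\mathcal P$ such that for each $m\ge2$ and each $k<s\le t$, with probability at least $1/3$,*
$$\mathrm{err}_s\ge c\min\{1,\mu\sigma/g^{3/2}\}.$$

*(b) There is a $\mathcal D\in\mathcal P$ such that for each $m\ge C/\mu$ and each $k<s\le t$, with probability at least $1/3$,*
$$\mathrm{err}_s\ge c\min\{1,\mu\sigma^2/(\Delta g^2)\}.$$

**Theorem 2.** *If $n\ge r/\mu$, then for every $\mathcal D\in\mathcal P$ and every $m$,*
$$\mathbb E\,\mathrm{err}_t\lesssim\frac{\mu\sigma}{g^{3/2}}+\frac{\mu\sigma^2}{\Delta g^2}+\frac{\sigma}{\Delta\sqrt m}.$$

The last term is the usual bound for PCA on all $mn$ samples. The next statement uses only the gap and the trace, as in [3].

**Corollary 3.** *Let $\Delta\le1/2$, $r\ge8k$ and $n\ge Cr/\Delta^2$. Let $R_t$ be the supremum of $\mathbb E\,\mathrm{err}_t$ over sub-Gaussian distributions with $\lambda_1\le2$, $\lambda_k=1$, $\lambda_{k+1}\le1-\Delta$ and $\mathrm{Tr}(A)\le r$. Then*
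$$R_t\asymp\begin{cases}\min\{1,\sigma/\Delta^{3/2}\}&\text{if }k<t\le r/8\text{ and }m\ge2,\\ \sigma r/t&\text{if }2r\le t\le n/C\text{ and }m\ge t^2/(r\Delta)^2.\end{cases}$$

For the first line, use Theorems 1(a) and 2 with $g=\Delta$. For the second, use Theorem 1(a) with $\mu=r/(8t)$, and Theorem 2 with $\mu=r/t\ge\lambda_{t+1}$. In the second range, with $k$ and $\Delta$ constant, it takes about $\sqrt{rn}$ vectors to get back to the $O(r/n)$ bias that $k$ vectors give.

**Theorem 4.** *Let $k=1$, $\Delta\le c$ and $n\ge C/\Delta^3$. There is a centered Gaussian on $\mathbb R^3$ with $\lambda_1=1$ and $\lambda_2=1-\Delta$ such that for each $m\ge2$, with probability at least $1/3$,*
$$\mathrm{err}_2\ge c/\sqrt{mn\Delta^3}.$$

On the same data, projection averaging has error $O(1/\sqrt{mn\Delta^2})$ [5, Theorems 1 and 2].

**Theorem 5.** *Let $k=1$, $d\ge3$ and $\Delta\le1/2$. There is a sub-Gaussian distribution on $\mathbb R^d$ with $A=\mathrm{diag}(1,1-\Delta,\dots,1-\Delta)$ such that for all $n\ge n_0(d,\Delta)$, all $m\ge1$ and all $2\le t\le d-1$,*
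$$\mathbb E\,\mathrm{err}_t\ge\frac c\Delta\sqrt{\frac dn}.$$

This is the order of the single-machine guarantee, although the machines may be discarding just one eigenpair each.

### 2.2 Tools

We write $X=O_q(b)$ if $(\mathbb E\|X\|^q)^{1/q}\lesssim b$. We use two standard results.

- *Concentration* [9]. For sub-Gaussian data, $E=O_{16}\big(\sqrt{\lambda_1\mathrm{Tr}(A)/n}+\mathrm{Tr}(A)/n\big)$.
- *Davis–Kahan* [4, Chapter VII]. Let $B,B'$ be symmetric. Let $P$ project onto eigenvectors of $B$ with eigenvalues at least $a$, and $P'$ onto eigenvectors of $B'$ with eigenvalues at most $a-\gamma$. Then $\|P'P\|\le\|B-B'\|/\gamma$. Consequently, the top-$k$ projectors differ by at most $2\|B-B'\|/(\lambda_k(B)-\lambda_{k+1}(B))$.

Let $H$ project onto the eigenvectors of $A$ with eigenvalues at least $1-g/2$.

**Lemma 6.** *If $\mathcal D\in\mathcal P$ and $n\ge r/\mu$, then $T=O_8(\mu)$ and $HTH=O_4(\mu\sigma^2/g^2)$.*

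*Proof.* By the min-max principle, $\|T\|=\lambda_{t+1}(\widehat A)$ is at most the norm of $\widehat A$ compressed to the eigenvectors of $A$ with index above $t$. Concentration on that subspace gives $T=O_8(\mu+\sqrt\mu\,\sigma+\sigma^2)=O_8(\mu)$.

Let $\widehat P$ project onto the discarded eigenvectors. Then $\|\widehat PH\|\le4\|E\|/g$. This follows from Davis–Kahan if $\|E\|\le g/4$, and is trivial otherwise. Hence $\|HTH\|\le16\|T\|\|E\|^2/g^2$. Now use $E=O_{16}(\sigma)$ and Hölder's inequality. $\square$

## 3 Analysis: the cost of one extra vector

In this section we prove Theorems 1 and 4.

**Outline of the argument.** Think of $k=1$ and $t=2$. Each machine reports a plane close to $\mathrm{span}(e_1,e_2)$, tilted at random into the remaining coordinates. Averaging shrinks the directions in which the planes disagree, and this pulls the top eigenvector toward a direction in which they agree. We make the tilts of $e_1$ and $e_2$ proportional, so that the planes agree along a fixed direction other than $e_1$. We then tune the tilt of $e_2$ until the shrinkage is comparable to the gap.

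### 3.1 The hard instance

Fix a small absolute constant $\eta$, and take the $C$ of the theorems large in terms of $\eta$. Hidden constants in this section do not depend on $\eta$. We may assume that

$$\sigma\le\eta^2\sqrt\mu\,g^{3/2}.\tag2$$

Indeed, (2) follows from $n\ge Cr/\mu$ when $g\ge1/2$. If it fails, increase $g$ to a value at most $1/2$ at which (2) is an equality, and set $\Delta=g$. This shrinks $\mathcal P$ and preserves $r\ge4(k+t\mu)$. Part (a) for the new parameters gives a constant lower bound, which implies both parts for the original ones. In part (b) we may also assume $\Delta\le g/2$, since otherwise (b) follows from (a) and (2).

Put $D=\lfloor r/(2\mu)\rfloor\ge2t$ and $\epsilon=\sqrt{D/n}\asymp\sigma/\sqrt\mu$. By (2), $\epsilon\le\eta^2g^{3/2}$. Set $\alpha_1=1$, and choose

$$\text{(a)}\quad\alpha_2=\mu,\ \ \tau=\frac{\epsilon}{\eta\sqrt g}\le\eta g;\qquad\qquad\text{(b)}\quad\alpha_2=1-\Delta,\ \ \tau=\frac g2.$$

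Let $\nu=(1-\tau)^2\mu\asymp\mu$ and $\delta=\epsilon/\tau$. Then $\delta\le\eta$ in both cases, and $\delta=\eta\sqrt g$ in case (a). Define

$$A=\underbrace{\mathrm{diag}(\alpha_1,\alpha_2,\nu I_D)}_{\text{core}}\ \oplus\ \underbrace{\mathrm{diag}\big(2I_{k-1},\ (1-\tau)\mu I_{t-k-1}\big)}_{\text{padding}}.$$

We index the three parts of the core by $1,2,z$. Let $\xi$ be a random sign, and let $G\in\mathbb R^D$ and $G'\in\mathbb R^{t-2}$ be standard Gaussian vectors, all independent. A sample is $x=A^{1/2}y$, where $y$ has one of three types, chosen uniformly at random:

$$\big(\sqrt{3/2}\,\xi,\ \sqrt{3/2}\,\xi,\ \sqrt3\,G,\ 0\big),\qquad\big(\sqrt{3/2}\,\xi,\ -\sqrt{3/2}\,\xi,\ 0,\ 0\big),\qquad\big(0,\ 0,\ 0,\ \sqrt3\,G'\big).$$

The vector $y$ is isotropic and sub-Gaussian. We have $\mathrm{Tr}(A)\le2k+t\mu+D\mu\le r$ and $\lambda_{k+2}\le\mu$. So the distribution lies in $\mathcal P$, and Lemma 6 applies at every truncation rank $s\in(k,t]$. Fix such an $s$, and let $T=\widehat A-\widehat A_s$.

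No sample meets both the core and the padding, so $\widehat A$ is block diagonal. Given the types, the padding block is independent of the core, and its overall scale has a density whenever the block is nonzero. Hence the blocks almost surely share no nonzero eigenvalue. Therefore $T$ and $\widetilde A_s$ are block diagonal too.

### 3.2 Analyzing a single machine

Write $\widehat A=A^{1/2}(I+Z)A^{1/2}$. Concentration gives $Z=O_{16}(\epsilon)$. For $i=1,2$, let

$$f_i=Z_{zi}\in\mathbb R^D,\qquad a_i=\frac{\sqrt{\alpha_i\nu}}{\alpha_i-\nu}\le\frac1\tau.$$

By construction, $f_1=f_2$ and $Z_{11}=Z_{22}$. Since $g\le1-\nu\le2g$, we have $a_1\asymp\sqrt\mu/g$. Also $a_2\asymp1/\tau$ in case (a), and $a_2\asymp\sqrt\mu/g$ in case (b). Thus

$$\text{(a)}\quad\nu a_1a_2\epsilon^2\asymp\frac{\eta\mu\sigma}{\sqrt g};\qquad\qquad\text{(b)}\quad\nu a_ia_j\epsilon^2\asymp\frac{\mu\sigma^2}{g^2}\ \text{ for all }i,j.\tag3$$

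The first lemma gives the leading term of each block of the tail. Its proof is in Section A.1.

**Lemma 7.** *For $i,j\in\{1,2\}$,*
$$T_{ij}=\nu a_ia_j\big(f_i^Tf_j+O_2(\epsilon^2\delta)\big),\qquad T_{zi}=-\nu a_i\big(f_i+O_2(\epsilon\delta)\big),\qquad T_{zz}=\nu\big(I+O_2(\delta)\big).$$

### 3.3 Analyzing the average

Let $M$ be the core block of $\widetilde A_s$. Averaging does not increase $L^2$ norms. So Lemma 7, concentration and Markov's inequality give an event $\mathcal E$ of probability at least $0.95$ on which $\|\bar Z\|\lesssim\epsilon/\sqrt m$, $\overline{\|f_i\|^2}\lesssim\epsilon^2$, and

$$M_{ij}=\bar A_{ij}-\nu a_ia_j\big(\overline{f_i^Tf_j}+O(\epsilon^2\delta)\big),\qquad M_{zi}=a_i\big(\alpha_i\bar f_i+O(\nu\epsilon\delta)\big),\qquad M_{zz}=O(\delta).\tag4$$

The middle formula uses $\sqrt{\alpha_i\nu}+\nu a_i=\alpha_ia_i$. The next lemma reduces the problem to a $2\times2$ Schur complement.

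**Lemma 8.** *Suppose $\mathcal E$ holds and $\mathrm{err}_s\le1/4$. For some $\theta=1+O(\delta)$, the numbers $S_{ij}=M_{ij}+M_{zi}^T(\theta I-M_{zz})^{-1}M_{zj}$ satisfy*
$$|S_{12}|\le2\,\mathrm{err}_s\,|S_{11}-S_{22}|.$$

*Proof.* Let $P$ be the core block of $\widetilde\Pi$. Since $\widetilde\Pi$ commutes with the block diagonal matrix $\widetilde A_s$, the matrix $P$ commutes with $M$. Also $\|P-e_1e_1^T\|\le\mathrm{err}_s\le1/4$. So the top eigenvalue of $P$ is simple and at least $3/4$. Its unit eigenvector $u$ therefore satisfies $Mu=\theta u$ for some $\theta$, and $\|u-u_1e_1\|\le\frac43\mathrm{err}_s\le\frac13$.

By (4) and $a_i\epsilon\le\delta$, we have $|\theta-1||u_1|\le\|(M-I)e_1\|\lesssim\delta$. In particular, $\theta I-M_{zz}$ is invertible. Eliminating $u_z$ shows that $(u_1,u_2)$ is an eigenvector of $S$, and so
$$(u_1^2-u_2^2)S_{12}=u_1u_2(S_{11}-S_{22}).$$
The lemma follows from $u_1^2-u_2^2\ge7/9$ and $|u_1u_2|\le\frac43\mathrm{err}_s$. $\square$

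*Proof of Theorem 1.* Work on $\mathcal E$, and assume $\mathrm{err}_s\le1/4$, as otherwise we are done. Substituting (4) and $(\theta I-M_{zz})^{-1}=I+O(\delta)$ gives

$$S_{ij}=\bar A_{ij}-a_ia_j\Big[\nu\,\overline{f_i^Tf_j}-\alpha_i\alpha_j\bar f_i^{\,T}\bar f_j+O\big(\delta\epsilon^2(\nu+\alpha_i\alpha_j/m)\big)\Big].\tag5$$

In case (a), $\alpha_1\alpha_2=\nu(1+O(\eta))$. In case (b), $1/m\le\eta\nu$, so $\|\bar f_i\|^2\lesssim\eta\nu\epsilon^2$. In both cases,

$$S_{12}=\bar A_{12}-\nu a_1a_2\big(\Phi+O(\eta\epsilon^2)\big),\qquad\text{where }\ \Phi=\overline{f_1^Tf_2}-\bar f_1^{\,T}\bar f_2.\tag6$$

We now bound $\Phi$ from below. Let $f^{(l)}$ be the common value of $f_1$ and $f_2$ on machine $l$, and form $\lfloor m/2\rfloor$ disjoint pairs of machines. Then
$$\Phi=\frac1m\sum_l\|f^{(l)}-\bar f\|^2\ge\frac1{2m}\sum_{\text{pairs }(l,l')}\|f^{(l)}-f^{(l')}\|^2.$$
Given the types, $f^{(l)}-f^{(l')}$ is a centered Gaussian with covariance $\frac{9n_1}{2n^2}I_D$. Here $n_1\sim\mathrm{Bin}(2n,1/3)$ counts the pair's samples of the first type. So each summand is at least $c\epsilon^2$ with probability at least $0.98$. By Markov's inequality, with probability at least $0.96$ this holds for at least half of the pairs, and then $\Phi\gtrsim\epsilon^2$.

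The entry $\bar A_{12}$ is proportional to the difference between the counts of the first two types. Hence $\bar A_{12}\le0$ with probability at least $1/2$. These two events and $\mathcal E$ hold together with probability more than $1/3$. For small $\eta$, (6) then gives $|S_{12}|\gtrsim\nu a_1a_2\epsilon^2$.

In case (a), (5) gives $S_{11}-S_{22}=g+O(\epsilon+\delta^2)=O(g)$. By (3) and Lemma 8, $\mathrm{err}_s\gtrsim\eta\mu\sigma/g^{3/2}$.

In case (b), $\bar A_{11}-\bar A_{22}=\Delta(1+\bar Z_{11})$. So (3), (5) and $1/m\le\nu$ give $|S_{11}-S_{22}|\lesssim\Delta+\mu\sigma^2/g^2$. By Lemma 8, $\mathrm{err}_s\gtrsim\min\{1,\mu\sigma^2/(\Delta g^2)\}$. $\square$

### 3.4 Gaussian data

*Proof of Theorem 4.* Use case (a) with $k=1$, $t=2$, $g=\Delta$, $r=3$ and $D=1$, but take $y\sim N(0,I_3)$. Then (2) holds and $Z=O_{16}(\epsilon)$ with $\epsilon=1/\sqrt n$. There is no padding, and the proofs of Lemmas 7 and 8 do not otherwise use the form of $y$. So both lemmas apply.

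We add a sign-flip argument in the manner of [5, Theorem 2]. In Lemma 7, the remainder in $T_{12}$ changes sign when coordinate $1$ of all samples is negated. The same holds for $T_{zi}$ and coordinate $i$. These remainders thus have mean zero, and their averages are smaller by a factor $\sqrt m$ in $L^2$. Including the sharper bounds in $\mathcal E$, we find that (6) becomes
$$S_{12}=O(\epsilon/\sqrt m)-\nu a_1a_2\big(\Phi+O(\eta\epsilon^2/\sqrt m)\big).$$

Condition on coordinates $2$ and $3$ of all samples. Then $\Phi=\frac1m\sum_lf_1^{(l)}(f_2^{(l)}-\bar f_2)$ is a centered Gaussian with variance
$$\frac{\epsilon^2}{m^2}\sum_l\big(1+Z_{33}^{(l)}\big)\big(f_2^{(l)}-\bar f_2\big)^2.$$
Given coordinate $3$, the $f_2^{(l)}$ are independent centered Gaussians with variances $\epsilon^2(1+Z_{33}^{(l)})$. So with probability at least $0.98$, a given pair of machines has $Z_{33}\ge-1/2$ on both and $|f_2^{(l)}-f_2^{(l')}|\ge c\epsilon$. As before, the conditional variance is then $\gtrsim\epsilon^4/m$ with probability at least $0.96$. Hence $|\Phi|\gtrsim\epsilon^2/\sqrt m$ with probability at least $0.9$.

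By (3), $|S_{12}|\ge(c\eta/\sqrt\Delta-O(1))\,\epsilon/\sqrt m$, while $|S_{11}-S_{22}|\lesssim\Delta$ as in case (a). For $\Delta$ small in terms of $\eta$, Lemma 8 gives the theorem. $\square$

## 4 The matching upper bound

Lemma 6 makes the tail small only on the range of $H$. The following perturbation bound exploits its positivity on the remaining directions. It is proved in Section A.2.

**Lemma 9.** *Let $A$ have $\lambda_k=1$ and $\lambda_{k+1}\le1-\Delta$, and let $Q\succeq0$ satisfy $p:=\|HQH\|\le\Delta/4$. Then $A-Q$ has gap at least $3\Delta/4$ at $k$, and its top-$k$ projector $\Pi'$ satisfies*
$$\|\Pi'-\Pi\|\lesssim\frac p\Delta+\sqrt p\,\min\Big\{\frac{\|Q\|^{1/2}}g,\frac1{\sqrt g}\Big\}.$$

*Proof of Theorem 2.* Write $\widetilde A_t=(A-\bar T)+\bar E$, and let $p=\|H\bar TH\|$. We claim that
$$\mathrm{err}_t\lesssim\frac{p+\|\bar E\|}\Delta+\sqrt{\frac{p\,(\mu+\|\bar T\|)}g}.$$
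This is trivial if $p>\Delta/4$. Otherwise, apply Davis–Kahan to the perturbation $\bar E$, and Lemma 9 to $Q=\bar T$. In the minimum, use the first entry if $g\ge1/2$, and the second if $\mu\ge1/2$.

Lemma 6 gives $\mathbb Ep\lesssim\mu\sigma^2/g^2$ and $\mathbb E\|\bar T\|\lesssim\mu$. Concentration gives $\mathbb E\|\bar E\|\lesssim\sigma/\sqrt m$. Taking expectations and using Cauchy–Schwarz proves the theorem. $\square$

## 5 One distribution for every imprecise $k$

The spectra in Section 3 depend on $n$. For Theorem 5 we instead cut through a repeated eigenvalue. The sampling noise then decides which eigenvectors are discarded, and we correlate this decision with the error in $e_1$. We use the classical limit theory for repeated eigenvalues, which goes back to Anderson [1].

*Proof of Theorem 5.* **The distribution.** Let $B$ be a large absolute constant. Let $(a,b)$ equal $(B^2,B)$ with probability $B^{-2}$, and otherwise be uniform on $\{(1,0),(1,2)\}$. Divide $a$ and $b$ by their means, which lie in $[1,2]$. Now
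$$\mathbb Ea=\mathbb Eb=1,\qquad\mathbb Eb^2\le3,\qquad\mathbb E[ab]\ge B/4.$$
The functions $1,a,b$ are linearly independent on the three atoms. So there is a function $\psi$ of the atom with $\mathbb E\psi=0$ and $\mathbb E[\psi a]=\mathbb E[\psi b]>0$. Scale it so that $\mathbb E[\psi^2/a]=1$.

Put $D=d-2$ and $\mu=1-\Delta$. With an independent random sign $\xi$ and $G\sim N(0,I_D)$, let
$$y=\big(\xi\psi/\sqrt a,\ \ \xi\sqrt a,\ \ \sqrt b\,G\big),\qquad x=A^{1/2}y.$$
The vector $y$ is isotropic and sub-Gaussian.

**The Gaussian limit.** With $Z$ as in Section 3.2, $\sqrt nZ$ converges in law to a centered Gaussian matrix $\Gamma$ with the covariance of $yy^T$. Let $\gamma$ be the first column of $\Gamma$ without its first entry. Delete the first row and column of $\Gamma$, and subtract $\Gamma_{22}I$, to obtain
$$J=\begin{pmatrix}0&f^T\\f&W\end{pmatrix},\qquad f=\Gamma_{z2},\quad W=\Gamma_{zz}-\Gamma_{22}I.$$

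Write $bG_iG_j-a\delta_{ij}=b(G_iG_j-\delta_{ij})+(b-a)\delta_{ij}$, and compare covariances. This shows that $W$ has the law of $\sqrt{\mathbb Eb^2}\,W_0+\chi I$. Here $W_0$ is a GOE matrix with unit off-diagonal variance, and $\chi\sim N(0,\mathbb E(b-a)^2)$ is independent of it. By parity in $G$, the vector $f\sim N(0,\mathbb E[ab]I)$ is independent of $W$. Thus $(f,W)$ has a density, and $J$ has simple eigenvalues almost surely.

The entry $\Gamma_{21}$ is uncorrelated with $W$ because $\mathbb E[\psi(b-a)]=0$, and with $f$ by parity. The vector $\Gamma_{z1}$ is uncorrelated with $W$, and its cross-covariance with $f$ is $\mathbb E[\psi b]I$. Therefore
$$\mathbb E[\gamma\mid J]=\rho\,Je_2,\qquad\rho=\mathbb E[\psi b]/\mathbb E[ab]>0.\tag7$$

**The bias.** The eigenpairs of $\widehat A$ satisfy $(\widehat\lambda_j-1)\widehat v_j^Te_1=\widehat v_j^TEe_1$. So when $\|E\|\le\Delta/2$,
$$Te_1=\sum_{j>t}\frac{\widehat\lambda_j}{\widehat\lambda_j-1}\,\widehat v_j\widehat v_j^TEe_1.$$
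For $j\ge2$, we have $\widehat\lambda_j\to\mu$, and the first coordinate of $\widehat v_j$ tends to $0$. The other rows of the eigenvalue equation, multiplied by $\sqrt n$, then show that $\widehat v_2,\dots,\widehat v_d$ converge up to sign to the ordered eigenvectors of $J$, jointly in law with $\sqrt nZ$. Let $P$ project onto the $d-t$ lowest eigenvectors of $J$. Then $\sqrt n\,T_{21}$ converges in law to $-(\mu^{3/2}/\Delta)\,e_2^TP\gamma$.

We always have $|T_{21}|\le3\|E\|/\Delta$, by the last display or, when $\|E\|>\Delta/2$, by $\|T\|\le1+\|E\|$. This gives uniform integrability. By (7),
$$\sqrt n\,\mathbb ET_{21}\to\frac{\rho\mu^{3/2}}\Delta\,\mathbb E\Psi,\qquad\text{where }\Psi=-e_2^TPJe_2.\tag8$$

Let $h_2>\dots>h_d$ be the eigenvalues of $J$, and let $w_j$ be the $e_2$-coordinates of its unit eigenvectors. Since $\sum_jh_jw_j^2=e_2^TJe_2=0$,
$$\Psi=-\sum_{j>t}h_jw_j^2=\sum_{j\le t}h_jw_j^2.$$
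Either all $h_j$ with $j>t$ are nonpositive, or all $h_j$ with $j\le t$ are positive. Hence $\Psi\ge\min_{j\in\{2,d\}}|h_j|w_j^2\ge0$, for every $2\le t\le d-1$.

Suppose $\|f\|\ge4\|W\|$. The test vectors $(1,\pm f/\|f\|)/\sqrt2$ give $|h_j|\ge\frac34\|f\|$ for $j\in\{2,d\}$. Also $|h_j|\le2|w_j|\|f\|+\|W\|$, so $|w_j|\ge1/4$. Thus $\Psi\ge\frac3{64}\|f\|$.

The three events $\|f\|\ge\sqrt{BD}/4$, $\|W_0\|\le C\sqrt D$ and $|\chi|\le1$ are independent. Each has probability bounded below independently of $d$. For large $B$, they imply $\|f\|\ge4\|W\|$. So $\mathbb E\Psi\gtrsim\sqrt d$.

**The eigenvector.** Let $\theta=\|\widetilde A_t\|\le1+\|\bar E\|$. Then
$$|(\widetilde A_t)_{21}|=|e_2^T(\widetilde A_t-\theta I)(I-\widetilde\Pi)e_1|\le\theta\,\mathrm{err}_t\le2\,\mathrm{err}_t+\|\bar E\|^2.$$
For every $m$, we have $\mathbb E(\widetilde A_t)_{21}=-\mathbb ET_{21}$, and $\mathbb E\|\bar E\|^2\lesssim d/n$ once $n\ge d$. The theorem now follows from (8). $\square$

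**The eigenvector claim of [3].** With $m=n$ and the distribution fixed, that claim would give error $O(1/n)$, which Theorem 5 rules out. The step that fails is in Section A.4 of [3]. It deduces $\|B'\Pi\|\le\|\widetilde B_k\Pi\|$ from $0\preceq B'\preceq\widetilde B_k$. The ordering controls $\Pi B'\Pi$, but it bounds $B'\Pi$ only through a square root.

**Locating the gap.** The eigenvalue bounds in Theorem 9 of [3] are unaffected. Since $\widetilde A_k\preceq\widetilde A_t\preceq\bar A$, we have $\lambda_i(\widetilde A_k)\le\lambda_i(\widetilde A_t)\le\lambda_i(\bar A)$. Corollary 2 of [3] controls the left side for $i\le k$, and concentration controls the right side. So the oversampled average can reveal the gap correctly even when its eigenvectors gain nothing from averaging.

## A Supplementary material: deferred proofs

### A.1 Proof of Lemma 7

Let $\zeta=\|Z\|$. First suppose $\zeta\le\tau/4$. In each block, the eigenvalues of $\widehat A$ are within a factor $1\pm\zeta$ of those of $A$. Since $(1+\tau/4)(1-\tau)<1-\tau/4$, the levels $\nu<(1-\tau)\mu<\alpha_2$ stay separated. So the two largest core eigenpairs are kept, and the other $D$ are discarded.

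Restrict all matrices to the core. Then $T=V\Lambda V^T$, where $V$ has $D$ orthonormal columns and $\|\Lambda-\nu I\|\le\nu\zeta$. Let $v_1^T,v_2^T$ be the first two rows of $V$, and let $V_z$ be the remaining square block. Row $i$ of $\widehat AV=V\Lambda$ reads

$$v_i^T(\alpha_iI-\Lambda)=-\sqrt{\alpha_i}\,e_i^TZA^{1/2}V.\tag9$$

Since $\alpha_i-\nu\ge\tau\alpha_i$, the matrix $(\alpha_iI-\Lambda)/(\alpha_i-\nu)$ is within $\zeta/\tau\le1/4$ of $I$. Also $(1-\zeta)V^TAV\preceq\Lambda$, so $\|A^{1/2}V\|\lesssim\sqrt\nu$. Hence (9) gives $\|v_i\|\lesssim a_i\zeta$, and so $\sqrt{\alpha_i}\|v_i\|\lesssim\sqrt\nu\,\zeta/\tau$. It follows that
$$e_i^TZA^{1/2}V=\sum_{j=1,2}Z_{ij}\sqrt{\alpha_j}\,v_j^T+\sqrt\nu f_i^TV_z=\sqrt\nu\big(f_i^TV_z+O(\zeta^2/\tau)\big).$$
Substituting in (9) gives $v_i=-a_i(V_z^Tf_i+O(\zeta^2/\tau))$.

Next, $V_z^TV_z=I-v_1v_1^T-v_2v_2^T=I+O(\zeta^2/\tau^2)$. The same estimate holds for $V_zV_z^T$, because $V_z$ is square. Multiplying out $V\Lambda V^T$,
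$$T_{ij}=\nu a_ia_j\big(f_i^Tf_j+O(\zeta^3/\tau)\big),\qquad T_{zi}=-\nu a_i\big(f_i+O(\zeta^2/\tau)\big),\qquad T_{zz}=\nu\big(I+O(\zeta/\tau)\big).$$
As $\zeta=O_{16}(\epsilon)$, these remainders have the claimed $L^2$ norms.

The event $\zeta>\tau/4$ has probability $O(\delta^4)$ by Markov's inequality. By Hölder's inequality, a variable that is $O_4(b)$ becomes $O_2(b\delta)$ when restricted to this event. The three main terms are $O_4(\nu a_ia_j\epsilon^2)$, $O_4(\nu a_i\epsilon)$ and $O_4(\nu)$. It remains to show the same bounds for $T_{ij}$, $T_{zi}$ and $T_{zz}$.

Lemma 6 gives $T=O_8(\nu)$. Positivity gives $T_{ij}^2\le T_{ii}T_{jj}$ and $\|T_{zi}\|^2\le\|T\|T_{ii}$. So it suffices to show $T_{ii}=O_4(\nu a_i^2\epsilon^2)$.

- For $i=1$, and for $i=2$ in case (b), $e_i$ lies in the range of $H$ and $\nu a_i^2\epsilon^2\asymp\mu\sigma^2/g^2$. The bound is then Lemma 6.
- For $i=2$ in case (a), we always have $T_{22}\lesssim\|T\|\zeta^2/\tau^2$. This follows from the bound on $v_2$ if $\zeta\le\tau/4$, and from $T_{22}\le\|T\|$ otherwise. Hölder's inequality and $a_2\asymp1/\tau$ give the bound. $\square$

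### A.2 Proof of Lemma 9

By the min-max principle, $\theta:=\lambda_k(A-Q)\ge1-p$ and $\lambda_{k+1}(A-Q)\le1-\Delta$. This gives the gap.

Let $(A-Q)U=U\Theta$, where $U$ holds the top $k$ orthonormal eigenvectors. Put $\Pi^\perp=I-\Pi$ and $X=\Pi^\perp U$, so that $\|\Pi'-\Pi\|=\|X\|$. Let $N$ be the compression of $\theta I-A+Q$ to the range of $\Pi^\perp$. On that range, $N\succeq\frac{3\Delta}4I+\Pi^\perp Q\Pi^\perp$. The eigenvalue equation gives
$$NX+X(\Theta-\theta I)=-\Pi^\perp Q\Pi U.$$
The integral formula for Sylvester equations [4, Chapter VII] gives $X=-\int_0^\infty e^{-xN}\Pi^\perp Q\Pi Ue^{-x(\Theta-\theta I)}\,dx$. Since $\Theta\succeq\theta I$ and $\|Q^{1/2}\Pi\|\le\sqrt p$,

$$\|X\|\le\sqrt p\int_0^\infty\|Q^{1/2}e^{-xN}\Pi^\perp\|\,dx.\tag{10}$$

We split the spectrum of $N$ at $g/8$.

*Eigenvalues above $g/8$.* This part of the integrand is at most $\|Q\|^{1/2}e^{-xg/8}$. It is also at most $x^{-1/2}e^{-xg/16}$, because $\Pi^\perp Q\Pi^\perp\preceq N$ and $\sqrt\lambda e^{-x\lambda}\le x^{-1/2}e^{-x\lambda/2}$. So its integral is $O(\min\{\|Q\|^{1/2}/g,\ g^{-1/2}\})$.

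*Eigenvalues at most $g/8$.* Let $F$ hold the corresponding orthonormal eigenvectors, so that $NF=F\Omega$ with $\|\Omega\|\le g/8$. Put $L=I-H$, and let $N_L$ be the compression of $N$ to the range of $L$. Since $\theta\ge1-g/4$, we have $N_L\succeq\frac g4I+LQL$ on that range. Applying $L$ to $NF=F\Omega$ shows that $Y=N_L^{1/2}LF$ satisfies
$$Y=N_L^{-1}Y\Omega-\big(N_L^{-1/2}LQ^{1/2}\big)\,Q^{1/2}HF.$$
Hence $\|Y\|\le\frac12\|Y\|+\sqrt p$. It follows that
$$\|Q^{1/2}F\|\le\|Q^{1/2}HF\|+\|Y\|\le3\sqrt p.$$
So this part of the integrand is at most $3\sqrt p\,e^{-3x\Delta/4}$, and its integral is at most $4\sqrt p/\Delta$.

Adding the two parts in (10) proves the lemma. $\square$
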